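# Optimal warm restart for nested inexact proximal methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the proximity operator of $\lambda\,\omega(B\,\cdot)$ is computed by an inner loop, consecutive inner problems are close to each other. We determine how much this closeness is worth, for $\omega$ finite, convex and positively homogeneous, with accuracy measured by the duality gap rule of Villa, Salzo, Baldassarre and Verri. Suppose that the argument moves by at most $\eta$ between calls, and that each call after the first may use $n\ge 26$ passes over $B$, where a pass multiplies blocks of vectors by $B^T$ and $B$. The best gap that can be guaranteed independently of the dimension has exact order

$$\frac{\lambda H^2}{n^2}\,\tau\sqrt{\log(e/\tau)},\qquad \tau=\min\Big\{1,\frac{n\eta}{\lambda H}\Big\},\qquad H=\|B\|\operatorname{Lip}(\omega).$$

It is attained by a multiscale restart with blocks of logarithmic size, which needs neither strong convexity of the dual nor an error bound. The lower bound covers randomized methods with unlimited memory. For the non-accelerated outer loop we also prove that a single damped inner step per iteration keeps the gap $O(1/k)$ and gives global complexity $O(1/\varepsilon)$, which is optimal for that scheme.

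## 1 Introduction

Many problems in imaging and structured sparsity require the minimization over $\mathbb R^d$ of

$$F(x)=f(x)+g(x),\qquad g(x)=\omega(Bx).$$

Here $f$ is convex with $1/\lambda$-Lipschitz gradient, $B:\mathbb R^d\to\mathbb R^m$ is linear, and $\omega:\mathbb R^m\to\mathbb R$ is convex and positively homogeneous. Thus $\omega$ is the support function of a compact convex set $K$. We fix positive constants with

$$\|B\|\le\beta,\qquad K\subset\{v:\|v\|\le D\},\qquad H=\beta D .$$

Proximal gradient methods, such as ISTA and its accelerated version FISTA [3], evaluate

$$\operatorname{prox}_{\lambda g}(y)=\operatorname*{argmin}_{x}\Big\{g(x)+\frac1{2\lambda}\|x-y\|^2\Big\}\tag{1}$$

along a sequence $y_0,y_1,\dots$. In general each evaluation needs an internal algorithm.

Villa, Salzo, Baldassarre and Verri [20, 21] gave a duality gap stopping rule for this inner loop and bounded the global cost of the nested scheme. With FISTA in both loops, accuracy $\varepsilon$ costs about $\varepsilon^{-2}$ iterations. Their analysis, like that of [14], pays for each inner problem separately. Their experiments, however, rely on *warm restart* from the previous dual solution, and they report large savings from it.

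Such savings are understood when the internal algorithm converges linearly [12]. Linear convergence holds, for instance, for polyhedral $\omega$, with constants that depend on the problem [11]. But the dual of (1) is in general not strongly convex, and a small change of $y$ can move its solutions across $K$.

The purpose of this paper is to find the exact value of warm restart in this general case. We proceed in three steps. First, we construct an internal algorithm that stores one approximate dual solution for each time scale. Second, we show that no method does better, up to an absolute constant, in terms of passes over $B$. Third, we consider the arguments generated by ISTA, which depend on the inner errors, and show that one inner step per iteration is enough.

Section 2 states the sharp estimate and describes the algorithm, which applies to a wider class of parametric convex problems. Section 3 treats global complexity. The proofs are in Section 4.

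## 2 Accuracy of warm-restarted approximations

We use the notion of approximation adopted in [20], which is stronger than the one in [19]. Recall that $\xi\in\partial_\delta g(x)$ means $g(z)\ge g(x)+\langle \xi,z-x\rangle-\delta$ for all $z$.

**Definition 1.** *A point $x$ is an* admissible approximation *of $\operatorname{prox}_{\lambda g}(y)$* with gap $\delta$ *if $(y-x)/\lambda\in\partial_\delta g(x)$.*

In the notation of [20], the precision is $\epsilon=\sqrt{2\lambda\delta}$. The next definition allows every restart strategy.

**Definition 2.** *An* internal method *receives $y_0,y_1,\dots$ one at a time, and returns a point for each call before seeing the next argument. It knows $K$ and all scalar parameters, and its memory and computations are unrestricted. It accesses $B$ only through* passes. *In a pass it multiplies a block of vectors by $B^T$, and then a block of vectors by $B$. The size of the blocks and the number of passes in the first call are bounded independently of $d$ and $m$.*

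An iteration of FISTA on the dual of (1) is a pass with blocks of size one. For $n\ge1$ and $\eta>0$, set

$$\tau=\min\Big\{1,\frac{n\eta}{\lambda H}\Big\},\qquad \Gamma(n,\eta)=\frac{\lambda H^2}{n^2}\,\tau\sqrt{\log(e/\tau)} .$$

**Theorem 1.** *Consider sequences with $\|y_k-y_{k-1}\|\le\eta$, and internal methods that use at most $n$ passes in each call after the first.*

*a) If $n\ge26$, there is a deterministic method whose outputs are all admissible with gap $C\,\Gamma(n,\eta)$, where $C$ is an absolute constant. This holds for all $B$ and $K$ as above and for sequences of any length, even if they depend on earlier outputs. The method uses $O(n/\sqrt\tau)$ passes in the first call. Its block size and its number of stored vectors are $O(\log(n/\tau))$.*

*b) For every $n\ge1$ and every method, possibly randomized, there are $B$, $K$ and a fixed finite sequence such that, with probability at least $0.99$, the last output is not admissible with gap $\Gamma(n,\eta)/100$.*

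Without restart, the best gap is of order $\lambda H^2/n^2$. It is obtained by applying to the dual an optimal method for making subgradients small [10]. Theorem 1 says that the best restart multiplies this gap by $\tau\sqrt{\log(e/\tau)}$. In particular, restart improves the order exactly when $\eta$ is small compared with $\lambda H/n$, which is the precision $\epsilon$ of a cold start.

For comparison, one could run the method of [10] in the background over $b$ calls and use its latest dual solution in the meantime. This gives a gap $O(\lambda H^2/(nb)^2+Hb\eta)$, and the best $b$ yields only the factor $\tau^{2/3}$. Tracking bounds for time-varying problems are studied in [15], where strong convexity is either assumed or added by regularization. To our knowledge, no sharp bound was available in the present setting.

The estimate is sharp for passes. If products with single vectors are counted instead, a) and b) differ by the logarithmic block size, and we do not close that gap.

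### 2.1 Maintaining admissible approximations

Let $\iota_K$ be the indicator function of $K$. Up to a constant, the dual of (1) is the minimization of

$$\Psi_y(v)=\phi_y(v)+\psi(v),\qquad \phi_y(v)=\frac1{2\lambda}\|\lambda B^Tv-y\|^2,\qquad \psi=\iota_K .\tag{2}$$

For $v\in K$ and $x=y-\lambda B^Tv$, the duality gap tested in [20] equals $G_y(v)=\omega(Bx)-\langle v,Bx\rangle$. The following standard fact reduces our task to keeping a subgradient small.

**Proposition 1.** *For $v\in K$, the point $y-\lambda B^Tv$ is admissible with gap $G_y(v)$, and $G_y(v)\le 2D\operatorname{dist}(0,\partial\Psi_y(v))$.*

We describe the algorithm for any family $\Psi_y=\phi_y+\psi$, with $\psi$ proper, closed and convex, that satisfies two assumptions on the parameters that occur.

**(A1)** Each $\phi_y$ is convex with $L$-Lipschitz gradient, and $\Psi_y$ has a minimizer of norm at most $D$.

**(A2)** For all $v,v',y,y'$, we have $\ \langle\nabla\phi_y(v)-\nabla\phi_{y'}(v'),v-v'\rangle\ge-\frac{\ell}{4}\|y-y'\|^2$.

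For (2), the left side of (A2) is $\lambda\|z\|^2-\langle y-y',z\rangle$ with $z=B^T(v-v')$. So the assumptions hold with $L=\lambda\beta^2$ and $\ell=1/\lambda$.

More generally, (A2) holds whenever $(v,y)\mapsto\phi_y(v)$ is jointly convex with $\ell$-Lipschitz gradient. Indeed, cocoercivity bounds its left side from below by $\|z\|^2/\ell-\langle z,y-y'\rangle$, where $z$ is the difference of the partial gradients in $y$. This covers penalized least squares with moving observations and any design matrix.

**Multiscale restart.** There are levels $j=0,\dots,J$, with weights $\mu_j=4^{-j}L$. A *job* at level $j$ receives a parameter $y$ and a pair $(a,r)$. It performs $24\cdot2^j$ iterations of FISTA, with step $1/L$ and smooth part $\phi_y$, on

$$\min_v\ \Psi_y(v)+\frac{\mu_j}2\|v-a\|^2,\qquad\text{starting from } a-r/\mu_j .\tag{3}$$

If $a^+$ is the last iterate, the job publishes the pair $(a^+,\ \mu_j(a-a^+))$. The jobs are scheduled as follows.

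1. Time is counted in *rounds*. In one round all levels advance together by 24 iterations. The clock continues from one call to the next.
2. Level $j$ starts a job at each multiple of $2^j$, and finishes it $2^j$ rounds later. Jobs that end at a given time publish before new jobs start.
3. A job uses the parameter of the call containing its first round, and keeps that parameter until it ends.
4. A job at level $j<J$ receives the latest pair published by level $j+1$, or $(0,0)$ if there is none yet. A job at level $J$ always receives $(0,0)$.
5. Call $k$ runs $M_k\ge1$ rounds and returns $v_k=\operatorname{prox}_{\psi/L}\big(a^+-\nabla\phi_{y_k}(a^+)/L\big)$, where $a^+$ is the point just published by level $0$.

**Theorem 2.** *Assume (A1) and (A2), and let $h>0$. Suppose that $M_0\ge3\cdot2^J$ and that*

$$M_k\ge\min\{\|y_k-y_{k-1}\|/h,\ 3\cdot2^J\}\qquad(k\ge1).$$

*Let $J_k$ be the number of $j\in\{1,\dots,J\}$ with $3\cdot2^j>M_k$. Then, for every $k$,*

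$$\operatorname{dist}(0,\partial\Psi_{y_k}(v_k))\le 2LD\,4^{-J}+5h\sqrt{L\ell J_k}.$$

The mechanism is the following. The parameter used at level $j$ is out of date by a distance $O(2^jh)$. By (A2), this distance affects the subgradient with weight $\sqrt{\ell\mu_j}$, so all levels contribute errors of the same size. These errors add in squares, which produces the square root.

For problem (2), call $k$ takes $24M_k+2$ passes, including the computation of $y_k-\lambda B^Tv_k$. The blocks have size at most $J+1$. By Proposition 1,

$$G_{y_k}(v_k)\le4\lambda H^2\,4^{-J}+10Hh\sqrt{J_k}.\tag{4}$$

Geometrically increasing regularization was used for a fixed problem in [1, 9]. Rebuilding dyadic levels in the background is a classical device for dynamic data structures [17]. The new ingredient is Lemma 1 below, which lets each level work on a different problem without losing a constant factor per level.

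## 3 Global iteration complexity

If the gap is prescribed, Theorem 2 bounds the cost of each call by the length of the last step.

**Corollary 1.** *Let $0<\delta\le\lambda H^2$ and $\kappa=H\sqrt{\lambda/\delta}$. Along any sequence $y_0,\dots,y_N$, the multiscale restart can return admissible approximations with gap $\delta$, using $O(\kappa)$ passes in the first call and*

$$O\Big(1+\min\Big\{\kappa,\ \frac{H\|y_k-y_{k-1}\|}{\delta}\sqrt{\log(e\kappa)}\Big\}\Big)$$

*passes in call $k$. If $P=\sum_k\|y_k-y_{k-1}\|$, the total is $O\big(N+\kappa+HP\delta^{-1}\sqrt{\log(e\kappa)}\big)$.*

Recomputing from scratch after each displacement of order $\delta/H$ would give the factor $\kappa$ in place of $\sqrt{\log(e\kappa)}$. The cost per unit of path length thus drops from $\delta^{-3/2}$ to nearly $\delta^{-1}$.

In the notation of [20], the gain appears when the steps are shorter than $\epsilon_k=O(k^{-q})$. Inexact FISTA is run there with $q$ near $3/2$, while the usual bound on its steps is $O(1/k)$. We therefore claim no better exponent for FISTA. For ISTA, $q=1/2$ is the natural choice, and steps of order $1/k$ suggest an almost constant cost per call. This is not a proof, since the inner errors can lengthen the steps. We control that feedback with a different and simpler internal algorithm.

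Let $P_K$ be the projection onto $K$. Starting from any $x_0$ and from $v_0=0$, set $\bar v_k=\frac1{k+1}\sum_{i=0}^kv_i$ and

$$\begin{aligned}
y_k&=x_k-\lambda\nabla f(x_k),\\
v_{k+1}&=P_K\Big(\frac{k+2}{k+14}\Big(v_k+\frac{B(y_k-\lambda B^Tv_k)}{\lambda\beta^2}\Big)+\frac{12}{k+14}\,\bar v_k\Big),\\
x_{k+1}&=y_k-\lambda B^Tv_{k+1}.
\end{aligned}\tag{5}$$

The outer loop is unmodified inexact ISTA. The inner loop is one projected gradient step, restarted from the last dual point and damped towards the average of the dual points so far. It needs one single-vector product by $B$ and one by $B^T$.

**Theorem 3.** *Let $x^*$ minimize $F$ and let $R=\|x_0-x^*\|$. For every $k\ge1$, the point $x_k$ in (5) is an admissible approximation of $\operatorname{prox}_{\lambda g}(y_{k-1})$ with gap $G_{y_{k-1}}(v_k)$, and*

$$G_{y_{k-1}}(v_k)\le\frac{12HR+104\lambda H^2}{k+1},\qquad F(x_k)-\min F\le\frac{6(R+6\lambda H)^2}{\lambda(k+1)} .$$

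*Conversely, fix $R>0$ and $N$, and run inexact ISTA with any internal method whose outputs are admissible, stopping within $N$ passes. There is an instance with $f=0$ and $\|x_0-x^*\|=R$ on which the final error is at least $HR/(5(N+1))$ with probability at least $0.99$.*

The global complexity of (5) is therefore $O(1/\varepsilon)$, and the stopping rule of [20] holds at every iteration with $q=1/2$. The formula of [20] has exponent $(p+3)/(2p)$ for an internal gap of order $n^{-p}$. This is $2$ for the internal algorithm used there, and still $5/4$ for the best cold start.

The rate $1/k$ itself is known for other schemes, such as the averaged iterates of [4], and sliding [8] needs fewer gradients of $f$. Theorem 3 shows that certifying every proximal step of ISTA costs nothing in the order of the number of products by $B$.

Without the damping term, (5) is the method of Loris and Verhoeven [13], whose $1/k$ rate concerns averaged iterates. Chen and Loris [5] proved convergence for any fixed number of warm-restarted inner steps. The damping is related to Halpern anchoring, whose rate was established in [18], but here it acts only on the dual variable.

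These results agree qualitatively with Table 1 of [20]. There ISTA uses between 1 and about 1.5 internal iterations per external one, and FISTA between 13 and 53. Those experiments use a different internal algorithm. We have not tested ours numerically, and our constants are not optimized.

## 4 Proofs

### 4.1 Proposition 1 and Theorem 2

*Proof of Proposition 1.* Let $x=y-\lambda B^Tv$. For all $z$,

$$g(z)\ge\langle B^Tv,z\rangle=g(x)+\langle B^Tv,z-x\rangle-G_y(v),$$

which is the first claim. If $s\in\partial\Psi_y(v)$, then $Bx+s$ lies in the normal cone $N_K(v)$. Hence $\langle Bx,v'-v\rangle\le\langle s,v-v'\rangle\le2D\|s\|$ for all $v'\in K$. Now maximize over $v'$. ∎

For a job with data $(y,a,r)$ and weight $\mu=\mu_j$, let $u$ be the exact solution of (3), and define

$$\rho=\mu(a-u)\in\partial\Psi_y(u),\qquad \zeta=\mu(u-a^+),\qquad E=\|\rho\|^2+33\|\zeta\|^2 .$$

The job publishes $(u-\zeta/\mu,\ \rho+\zeta)$.

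After $i$ iterations from any starting point $z$, FISTA has objective error at most $2L\|z-u\|^2/(i+1)^2$; see [3] and [2, Theorem 10.34]. Since (3) is $\mu$-strongly convex, the distance to $u$ is then at most $2\sqrt{L/\mu}\,\|z-u\|/(i+1)$. With $i=24\cdot2^j$ and $z=a-r/\mu$, this gives

$$\|\zeta\|\le\tfrac1{12}\|\rho-r\|.\tag{6}$$

**Lemma 1.** *Suppose that a job with parameter $y'$ and weight $\mu'=4\mu$ receives the pair published by a job with parameter $y$ and weight $\mu$. Mark the quantities of the receiving job with primes. Then*

$$E'\le E+\frac{\ell\mu'}2\|y-y'\|^2 .$$

*Proof.* We have $u'=u-\zeta/\mu-\rho'/\mu'$, so $\mu'(u-u')=\rho'+4\zeta$. Put $\Delta=\rho'-\rho$. By (A2) and the monotonicity of $\partial\psi$,

$$\langle\Delta,\rho'+4\zeta\rangle\le\frac{\ell\mu'}4\|y-y'\|^2 .$$

Multiply by 2, and use $2\langle\Delta,\rho'\rangle=\|\rho'\|^2-\|\rho\|^2+\|\Delta\|^2$ and $8\langle\Delta,\zeta\rangle\ge-\frac12\|\Delta\|^2-32\|\zeta\|^2$. This yields

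$$\|\rho'\|^2+\tfrac12\|\Delta\|^2\le\|\rho\|^2+32\|\zeta\|^2+\frac{\ell\mu'}2\|y-y'\|^2 .$$

Since $r'=\rho+\zeta$, inequality (6) gives

$$33\|\zeta'\|^2\le\tfrac{33}{144}\|\Delta-\zeta\|^2\le\tfrac12\|\Delta\|^2+\|\zeta\|^2.$$

Adding the last two inequalities proves the lemma. ∎

*Proof of Theorem 2.* Let call $k$ end at time $T$. The last job of level 0 started at $t_0=T-1$. Following the received pairs backwards gives one job at each level $j$, with starting time $t_j$ and energy $E_j$.

The time $t_j$ is a multiple of $2^j$. The job at level $j+1$ therefore ended at $t_j$ or at $t_j-2^j$, and it lasted $2^{j+1}$ rounds. Thus $t_j-t_{j+1}\le3\cdot2^j$, and

$$T-t_j\le3\cdot2^j-2 .$$

Since $T\ge M_0\ge3\cdot2^J$, all these jobs exist.

Let $k_j$ be the call containing the first round of the job at level $j$, so that $k=k_0\ge k_1\ge\dots\ge k_J$. The calls $k_j+1,\dots,k$ take place between times $t_j$ and $T$, so

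$$\sum_{i=k_j+1}^kM_i<3\cdot2^j .$$

Each of these calls has $M_i<3\cdot2^J$, and hence $\|y_i-y_{i-1}\|\le hM_i$. For $j\ge1$ it follows that $\|y_{k_{j-1}}-y_{k_j}\|\le3\cdot2^jh$. If $3\cdot2^j\le M_k$, then $k_j=k$ and this distance is zero. Since $\frac12\ell\mu_{j-1}(3\cdot2^jh)^2=18L\ell h^2$, Lemma 1 gives

$$E_0\le E_J+18L\ell h^2J_k .$$

At level $J$ we have $a=r=0$. Comparing $u$ with a minimizer of $\Psi_y$ in (3) shows that $\|u\|\le D$. So $\|\rho\|\le\mu_JD$, and (6) gives $E_J\le\frac54\mu_J^2D^2$.

Now let $u,\rho,\zeta,a^+$ refer to the job at level 0, whose parameter is $y_k$ and whose weight is $L$. The maps $\mathcal S=I-\nabla\phi_{y_k}/L$ and $\mathcal T=\operatorname{prox}_{\psi/L}\circ\,\mathcal S$ are nonexpansive. From $u=\operatorname{prox}_{\psi/L}(\mathcal Su+\rho/L)$ we get $L\|u-\mathcal Tu\|\le\|\rho\|$. Since $v_k=\mathcal Ta^+$, the vector $s=L(\mathcal Sa^+-\mathcal Sv_k)$ belongs to $\partial\Psi_{y_k}(v_k)$. It satisfies

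$$\|s\|\le L\|a^+-\mathcal Ta^+\|\le\|\rho\|+2\|\zeta\|\le\sqrt{\tfrac{37}{33}E_0}\le2\mu_JD+5h\sqrt{L\ell J_k}.\qquad∎$$

### 4.2 Theorem 1a and Corollary 1

*Proof of Theorem 1a.* Take $M_0=3\cdot2^J$ and $M_k=M=\lfloor(n-2)/24\rfloor$ for $k\ge1$. Then $M\ge1$ and $M\ge n/50$.

Suppose first that $n\eta\le\lambda H$. Take $h=\eta/M$, and let $J$ be the least integer with $4^J\ge n^2/\tau$. Then $2^J<2n/\sqrt\tau$, and

$$J_k\le1+\log_2(3\cdot2^J/M)\le1+\log_2(300/\sqrt\tau)\le10\log(e/\tau).$$

Moreover $Hh\le50\lambda H^2\tau/n^2$. By (4), the gap is at most $1600\,\Gamma(n,\eta)$.

If $n\eta>\lambda H$, then $\tau=1$. Take $h=\eta$ and $J=\max\{0,\lfloor\log_2(M/3)\rfloor\}$. Then $J_k=0$ and $2^J\ge M/6\ge n/300$. By (4), the gap is at most $4\cdot300^2\,\Gamma(n,\eta)$.

In both cases $2^J=O(n/\sqrt\tau)$, and each level stores a bounded number of vectors. This gives the remaining claims. ∎

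*Proof of Corollary 1.* Take $J=\lceil\log_4(8\kappa^2)\rceil$, $h=\delta/(20H\sqrt J)$, and the least positive integers $M_k$ allowed by Theorem 2. Each term in (4) is then at most $\delta/2$, and $2^J=O(\kappa)$. ∎

### 4.3 The lower bound

Each dyadic interval of the past will leave an unfinished linear problem, and the residuals of these problems will be orthogonal. A single such problem is of the kind studied by Nemirovsky [16]. The division of the past into geometric epochs follows [7]. The use of random rotations to confine an adaptive method to a block Krylov space is in the spirit of [6].

**Lemma 2.** *Let $w^0,\dots,w^N\in\mathbb R^J$, and let $s_0,\dots,s_{J-1}$ be positive integers, one for each coordinate. Consider an internal method that, for each $j$, makes fewer than $s_j$ passes from the first call $k$ with $w^k_j\ne0$ to the end of call $N$. Suppose that its total number of passes is bounded independently of the dimensions, and let $K$ be the ball of radius $D$.*

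*Then there are $B$ with $\|B\|\le\beta$ and a linear isometry $\mathcal I:\mathbb R^J\to\mathbb R^d$ with the following property. On the inputs $y_k=\mathcal Iw^k$, with probability at least $0.99$, the last output $x$ satisfies*

$$y_N-x\in\operatorname{range}B^T\quad\Longrightarrow\quad\|Bx\|\ge0.99\,\frac\beta4\Big(\sum_j (w^N_j/s_j)^2\Big)^{1/2}.$$

*Proof.* **One chain.** For $x\in\mathbb R^{s+1}$, put $z_1=x_1/\sqrt s$ and $z_i=x_i$ for $i\ge2$. Define $A_s:\mathbb R^{s+1}\to\mathbb R^s$ by $(A_sx)_i=\frac\beta2(z_i-z_{i+1})$. Then $\|A_s\|\le\beta$, and $(\sqrt s,1,\dots,1)$ lies in the kernel of $A_s$.

Suppose that $x_{s+1}=0$ and $(w,0,\dots,0)-x\in\operatorname{range}A_s^T$. Orthogonality to the kernel gives $w\sqrt s=sz_1+z_2+\dots+z_s$. Since $z_{s+1}=0$, the Cauchy–Schwarz inequality gives $|z_i|\le2\sqrt s\,\|A_sx\|/\beta$ for all $i$. Hence

$$\|A_sx\|\ge\frac{\beta|w|}{4s}.\tag{7}$$

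List the primal and dual coordinates of the chain in the order $x_1,v_1,x_2,\dots,v_s,x_{s+1}$. Both $A_s$ and $A_s^T$ couple only neighbours in this list.

**The random instance.** Let $A\in\mathbb R^{m_0\times d_0}$ be the direct sum of the $A_{s_j}$. Let $\tilde y_k\in\mathbb R^{d_0}$ have the entry $w^k_j$ at the first coordinate of chain $j$, and zeros elsewhere. Fix a large integer $\nu$ and a unit vector $\xi\in\mathbb R^\nu$. Give matrix spaces the Frobenius norm, and let

$$U:\mathbb R^{d_0\times\nu}\to\mathbb R^{d_0\nu},\qquad V:\mathbb R^{m_0\times\nu}\to\mathbb R^{m_0\nu}$$

be independent Haar distributed isometries. Define $Bz=V(A\,U^Tz)$ and $y_k=U(\tilde y_k\xi^T)$. Then $\|B\|\le\beta$, and $y_k$ is the image of $w^k$ under a linear isometry.

**What the method can reach.** Every input and every product is obtained by evaluating $U,U^T,V,V^T$ at vectors determined by the past. At the end we also evaluate $U^Tx$. The number of evaluations is at most some $n_0$ that does not depend on $\nu$.

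We sample $U$ as these evaluations occur. At any time $U$ has been revealed on a subspace $\mathcal E$. By invariance of the Haar measure, it is conditionally a Haar isometry from $\mathcal E^\perp$ to $(U\mathcal E)^\perp$.

- Evaluating $U$ at a matrix adds that matrix to $\mathcal E$.
- Evaluating $U^T$ at a vector outside $U\mathcal E$ adds a uniformly distributed direction of $\mathcal E^\perp$. We generate this direction by projecting a fresh standard Gaussian matrix onto $\mathcal E^\perp$. The new subspace is then spanned by $\mathcal E$ and that Gaussian matrix.

We sample $V$ in the same way, with revealed subspace $\mathcal F$. Draw in advance $n_0$ independent Gaussian matrices for each of $U$ and $V$, and let $Z\subset\mathbb R^\nu$ be the span of all their rows.

Call the first coordinate of chain $j$ *reached* once an input with $w_j^k\neq0$ has arrived. After each later block product, call one more coordinate in its list reached. Then every element of $\mathcal E$ or $\mathcal F$ has the form

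$$\tilde x\,\xi^T+X',\qquad\text{with $\tilde x$ supported on reached coordinates and the rows of $X'$ in }Z.\tag{8}$$

This follows by induction. The inputs and the Gaussian matrices have this form. Left multiplication by $A$ or $A^T$ keeps the rows of $X'$ in $Z$, and extends the support of $\tilde x$ by at most one position in each chain.

In particular $X=U^Tx$ has the form (8). A pass consists of two block products, so at most $2s_j-1$ of the $2s_j+1$ coordinates of chain $j$ are reached. Thus $\tilde x$ vanishes at the last coordinate of every chain.

**Conclusion.** Let $\xi'$ be the projection of $\xi$ onto $Z^\perp$. The law of $Z$ is rotation invariant, so

$$\mathbb E\|\xi-\xi'\|^2\le n_0(d_0+m_0)/\nu .$$

For large $\nu$ we therefore have $\|\xi'\|\ge0.99$ with probability at least $0.99$.

On this event, suppose that $y_N-x\in\operatorname{range}B^T$. Then the columns of $\tilde y_N\xi^T-X$ lie in $\operatorname{range}A^T$. Multiplying by $\xi'$ and using $X\xi'=\|\xi'\|^2\tilde x$, we find $\tilde y_N-\tilde x\in\operatorname{range}A^T$. Also,

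$$\|Bx\|=\|AX\|\ge\frac{\|AX\xi'\|}{\|\xi'\|}=\|\xi'\|\,\|A\tilde x\|.$$

Applying (7) to each chain gives the stated inequality. The probability so far is over $(U,V)$ and the randomness of the method. By Fubini's theorem, the same probability bound holds for some fixed $(U,V)$. ∎

*Proof of Theorem 1b.* Let $K$ be the ball of radius $D$, so that $g(x)=D\|Bx\|$. If $x$ is admissible at $y$ with gap $\delta$, then $y-x$ is orthogonal to $\ker B$, so $y-x\in\operatorname{range}B^T$. Taking $z=0$ in the definition of $\partial_\delta g$ also gives

$$\delta\ge D\|Bx\|-\frac{\langle y-x,x\rangle}\lambda\ge D\|Bx\|-\frac{\|y\|^2}{4\lambda}.\tag{9}$$

Suppose first that $\tau\le1/4$, and let $J=\lfloor\log_4(1/\tau)\rfloor\ge1$. Start from $w^0=0$. For $j=J-1,J-2,\dots,0$ in turn, make $2^j$ calls, each of which increases coordinate $j$ by $\eta$. At the end $w_j^N=2^j\eta$ and $\|y_N\|^2<4^J\eta^2/3$.

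From the first change of coordinate $j$ to the end there are $2^{j+1}-1$ calls. So Lemma 2 applies with $s_j=2^{j+1}n$, and $w^N_j/s_j=\eta/(2n)$. By (9) and $4^J\tau\le1$, with probability at least $0.99$, any gap $\delta$ with which the last output is admissible satisfies

$$\delta\ge0.99\,\frac{H\eta\sqrt J}{8n}-\frac{4^J\eta^2}{12\lambda}\ge\frac{\lambda H^2}{n^2}\,\tau\Big(\frac{0.99\sqrt J}8-\frac1{12}\Big)>\frac{\lambda H^2}{n^2}\,\frac{\tau\sqrt J}{25}.$$

Since $\log(e/\tau)\le1+(J+1)\log4\le4J$, we get $\delta>\Gamma(n,\eta)/50$.

If $\tau>1/4$, use the same construction with the shorter step $\lambda H/(4n)$ and $J=1$. It gives $\delta>\lambda H^2/(100n^2)$. This is at least $\Gamma(n,\eta)/100$, because $\tau\sqrt{\log(e/\tau)}\le1$. ∎

### 4.4 Theorem 3

Replace $f,B,K,v_k$ by $\lambda f,\ B/\beta,\ \lambda\beta K,\ \lambda\beta v_k$. This leaves $x_k$ unchanged, multiplies $F$ and the gaps by $\lambda$, and replaces $D$ by $\lambda H$. We may thus assume $\lambda=\beta=1$.

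Let $Q=I-BB^T$, so that $0\preceq Q\preceq I$, and write $\|v\|_Q^2=\langle Qv,v\rangle$. For $k\ge1$ set

$$a_k=x_k-x_{k-1},\qquad b_k=v_k-v_{k-1},\qquad c_k=\bar v_k-\bar v_{k-1},\qquad S_k=\|a_k\|^2+\|b_k\|_Q^2 .$$

The goal is to prove $S_k=O(1/k^2)$. From $c_k=(v_k-\bar v_{k-1})/(k+1)$ we obtain

$$\|c_k\|\le\frac{2D}{k+1},\qquad v_k=\bar v_k+kc_k,\qquad (k+2)(c_{k+1}-c_k)=b_{k+1}-2c_k .\tag{10}$$

The optimality condition of the projection in (5) is

$$Bx_k-s_k\in N_K(v_k),\qquad s_k=Qb_k+12c_k .\tag{11}$$

Since $\omega$ is finite, there is $v^*\in K$ with $\nabla f(x^*)+B^Tv^*=0$ and $Bx^*\in N_K(v^*)$.

**Step 1: distances.** By (11) and the monotonicity of $N_K$,

$$2\langle s_k,v_k-v^*\rangle\le2\langle x_k-x^*,B^T(v_k-v^*)\rangle .$$

Let $y^*=x^*-\nabla f(x^*)$. Then $y_{k-1}-y^*=x_k-x^*+B^T(v_k-v^*)$, so the right side equals

$$\|y_{k-1}-y^*\|^2-\|x_k-x^*\|^2-\|B^T(v_k-v^*)\|^2 .$$

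Cocoercivity gives $\|y_{k-1}-y^*\|^2\le\|x_{k-1}-x^*\|^2-\|\nabla f(x_{k-1})-\nabla f(x^*)\|^2$. Moreover $-a_k=\nabla f(x_{k-1})-\nabla f(x^*)+B^T(v_k-v^*)$. The right side is therefore at most

$$\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2-\tfrac12\|a_k\|^2.$$

By (10), the left side equals

$$\|v_k-v^*\|_Q^2-\|v_{k-1}-v^*\|_Q^2+\|b_k\|_Q^2+12\big(\|\bar v_k-v^*\|^2-\|\bar v_{k-1}-v^*\|^2+(2k+1)\|c_k\|^2\big).$$

Hence $\mathcal U_k=\|x_k-x^*\|^2+\|v_k-v^*\|_Q^2+12\|\bar v_k-v^*\|^2$ is nonincreasing, and

$$\sum_{k\ge1}\Big(\tfrac12S_k+12(2k+1)\|c_k\|^2\Big)\le \mathcal U_0\le R^2+13D^2 .\tag{12}$$

**Step 2: damping of the dual steps.** Monotonicity of $N_K$ at $v_k$ and $v_{k+1}$ gives

$$\langle s_{k+1}-s_k,b_{k+1}\rangle\le\langle a_{k+1},B^Tb_{k+1}\rangle .$$

We have $B^Tb_{k+1}=y_k-y_{k-1}-a_{k+1}$ and $\|y_k-y_{k-1}\|\le\|a_k\|$. So the right side is at most $\frac12(\|a_k\|^2-\|a_{k+1}\|^2)$. It follows that $S_{k+1}\le S_k-24\langle c_{k+1}-c_k,b_{k+1}\rangle$. Using (10) and $2\langle b-2c,b\rangle\ge\|b\|^2-4\|c\|^2$, we get

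$$S_{k+1}\le S_k-\frac{12}{k+2}\big(\|b_{k+1}\|^2-4\|c_k\|^2\big).\tag{13}$$

**Step 3: transfer to the primal steps.** Let $\mathcal L(x,v)=f(x)+\langle Bx,v\rangle-\min F$ and $\Lambda_k=\mathcal L(x_k,v_k)$. The point $x_{k+1}$ is a unit gradient step from $x_k$ on $\mathcal L(\cdot,v_{k+1})$, which is convex with 1-Lipschitz gradient. Therefore, for all $z$ and all $k\ge0$,

$$2\Lambda_{k+1}\le2\mathcal L(z,v_{k+1})+\|x_k-z\|^2-\|x_{k+1}-z\|^2 .$$

Taking $z=x^*$, for which $\mathcal L(x^*,v_{k+1})\le0$, gives

$$2\Lambda_{k+1}\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2 .\tag{14}$$

Taking $z=x_k$ with $k\ge1$, and using (11), gives

$$2\Lambda_{k+1}\le2\Lambda_k-\|a_{k+1}\|^2+2\langle s_k,b_{k+1}\rangle .$$

The last term is at most $\|b_k\|_Q^2+2\|b_{k+1}\|^2+144\|c_k\|^2$. Thus $W_k=2\Lambda_k+\|b_k\|_Q^2$ satisfies

$$W_{k+1}+S_{k+1}\le W_k+4\|b_{k+1}\|^2+144\|c_k\|^2 .\tag{15}$$

**Step 4: combination.** Let $\mathcal V_k=(k+1)(k+2)S_k+2(k+1)W_k$. Multiply (13) by $(k+1)(k+2)$ and (15) by $2(k+2)$, and add. For $k\ge1$ the coefficient of $\|b_{k+1}\|^2$ is $8(k+2)-12(k+1)\le0$. That of $\|c_k\|^2$ is $336k+624\le27\cdot12(2k+1)$. So

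$$\mathcal V_{k+1}\le \mathcal V_k+2W_k+27\cdot12(2k+1)\|c_k\|^2 .$$

By (14), every partial sum $W_1+\dots+W_k$ is at most $R^2+\sum_{i\geq1}S_i$, and $\mathcal V_1\le4R^2+10S_1$. Summing and using (12),

$$\mathcal V_k\le6R^2+27\,\mathcal U_0\le33R^2+351D^2 .$$

Put $\sigma=(k+1)\sqrt{S_k}$. By (10) and (11), $(k+1)\|s_k\|\le\sigma+24D$. Since $\mathcal L(x_k,v^*)\ge0$, (11) also gives

$$\Lambda_k\ge\langle Bx_k,v_k-v^*\rangle\ge\langle s_k,v_k-v^*\rangle\ge-2D\|s_k\|.$$

Therefore $\mathcal V_k\ge\sigma^2-8D(\sigma+24D)$. This implies $(\sigma-4D)^2\le33R^2+559D^2$, and so $\sigma\le6R+28D$.

By (11), $-s_k\in\partial\Psi_{y_{k-1}}(v_k)$. Proposition 1 now gives

$$G_{y_{k-1}}(v_k)\le2D\|s_k\|\le\frac{12DR+104D^2}{k+1}.$$

By (14), $\Lambda_k\le\|a_k\|\sqrt{\mathcal U_0}\le(6R+28D)(R+4D)/(k+1)$. Hence

$$F(x_k)-\min F=\Lambda_k+G_{y_{k-1}}(v_k)\le\frac{6R^2+64RD+216D^2}{k+1}\le\frac{6(R+6D)^2}{k+1}.$$

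Undoing the scaling proves the two upper bounds.

**The converse.** Take $f=0$ and let $K$ be the ball of radius $D$, so that $x^*=0$ is a minimizer. Each argument after the first is an earlier output. The whole run can thus be regarded as a single call with input $x_0$ and at most $N$ passes. Its final iterate $x$ satisfies $x_0-x\in\operatorname{range}B^T$, because every step is admissible. Apply Lemma 2 with one call, $J=1$, $w^0=R$ and $s_0=N+1$. With probability at least $0.99$,

$$F(x)-\min F=D\|Bx\|\ge\frac{0.99\,HR}{4(N+1)}\ge\frac{HR}{5(N+1)}.\qquad∎$$
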